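# The Price of Choosing a Fidelity in the Multi-fidelity Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-fidelity bandit, each arm can be played at $M$ fidelities that trade cost against bias. Kandasamy et al. bounded the regret of MF-UCB at capital $\Lambda$ by a multiple of $\log\Lambda$. That multiple can be far from optimal, because the best fidelity for an arm depends on unknown means. We determine exactly what it costs to learn this fidelity. For sub-Gaussian rewards we give an anytime strategy, MF-LC, whose regret is at most $C_1\log\Lambda+(C_2+o(1))\log\log\Lambda$. Here $C_1$ is the optimal leading constant and $C_2$ comes from one small linear program per arm. A lower bound shows that $C_2$ is also optimal on almost every Gaussian instance, among strategies meeting two uniformity conditions. We then drop the assumption that the stated bias bounds are correct, and find the exact leading constant compatible with regret $O(\Lambda^\alpha)$ when they are wrong.

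## 1 Introduction

The stochastic $K$-armed bandit [1] is the basic model of learning while acting. Lai and Robbins [2] showed that over $n$ rounds a good strategy must collect about $\log n$ units of evidence against each suboptimal arm.

In the multi-fidelity bandit of Kandasamy, Dasarathy, Schneider and Póczos [3], this evidence can be bought in several ways. An advertiser may test an ad on the whole audience, or cheaply on a small and unrepresentative one. Which test gives more evidence per unit cost depends on the ad. MF-UCB moves between fidelities at fixed thresholds, and with two fidelities its bound can be too large by the ratio of their costs. The authors left this gap open. They also observed that the natural remedy, estimating the gap at every fidelity, seems to require the expensive plays one hoped to avoid.

We show that only order $\log\log\Lambda$ such plays are needed, and we identify the constant. The contributions are as follows.

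1. An **algorithm**, MF-LC, with a two-term regret bound on every sub-Gaussian instance (Theorem 1). It needs no decay condition on the biases, and it has a UCB-type guarantee at every capital.
2. A **lower bound** that matches both terms on almost every Gaussian instance (Theorem 2). The capital that must be wasted on the wrong fidelities of arm $k$ is $(W_k+o(1))\log\log\Lambda$, where $W_k$ is the value of the linear program (2).
3. An **exact trade-off** for bias bounds that may be wrong (Theorem 3). A strategy that guarantees regret $O(\Lambda^\alpha)$ under arbitrary biases can keep a fraction $\alpha$ of the multi-fidelity saving, and no more.

### Related Work

The closest result is the main theorem of [3]. Lu et al. [4] use the same regret for proxies that improve with use. Wang et al. [5] study a different regret, as well as best-arm identification. For the latter they run a bandit algorithm over the fidelities, given side information on the two best means. The view of fidelity selection as an inner bandit problem is theirs. Poiani et al. [6, 7] also study identification, and [7] reaches first-order optimality by pooling evidence across fidelities, as we do. None of these works determines a second-order term of the regret.

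Our leading constant is the cost-weighted form of the Graves–Lai constant [8]. General structured-bandit algorithms attain such constants, under regularity conditions, with an $o(\log n)$ remainder [9, 10]. Our concern is that remainder. For one fidelity, its order is known to be $-\log\log n$ from Honda and Takemura [11] and Garivier, Ménard and Stoltz [12]; see also Lai [13]. With several fidelities we find that it can have either sign.

We borrow several tools. Mixture tests and their $\log\log$ overhead go back to Robbins and Siegmund [14] and Pollak [15]. Rounds with a leader and challengers appear in Chan [16], and the tracking of an estimated linear program appears in [9]. Our almost-everywhere argument adapts Rissanen's [17]. The factor $1-\alpha$ in Theorem 3 comes from the relaxed consistency argument of Salomon et al. [18].

## 2 The Multi-fidelity Bandit and Its Efficient Fidelities

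There are $K$ arms and $M$ fidelities, with costs $0<\lambda_1<\dots<\lambda_M$ and bias bounds $\zeta_1>\dots>\zeta_M=0$. Successive plays of arm $k$ at fidelity $m$ reveal an i.i.d. *stream* with mean $\mu_{k,m}$. The streams are independent and sub-Gaussian: $\mathbb E e^{\eta(X-\mu_{k,m})}\le e^{\eta^2/2}$ for all real $\eta$. Other variance parameters follow by rescaling. An instance is *Gaussian* if all its laws are $\mathcal N(\mu_{k,m},1)$.

Except in Section 4.3, the mean vector of every arm lies in
$$\mathcal P=\{x\in\mathbb R^M:\ |x_m-x_M|\le\zeta_m\text{ for all }m\}.$$
This set is closed under coordinatewise minima and maxima.

**Notation.** Let $\mu_\star=\max_k\mu_{k,M}$ and $\Delta_{k,m}=\mu_\star-\mu_{k,m}-\zeta_m$. Let $\mathcal S$ be the set of suboptimal arms, those with $\Delta_{k,M}>0$. Play counts are $T_{k,m}$ and empirical means are $\hat\mu_{k,m}$. We drop the index $k$ when the arm is fixed, and write $x_+=\max(x,0)$.

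**Regret.** Play stops just before the total cost would exceed $\Lambda$. Let $\Omega_k(\Lambda)$ be the capital spent on arm $k$ by then. The regret of [3] is
$$R(\Lambda)=\sum_{k\in\mathcal S}\Delta_{k,M}\,\Omega_k(\Lambda)+\mu_\star\Big(\Lambda-\sum_k\Omega_k(\Lambda)\Big).$$
The last term is at most $\lambda_M|\mu_\star|$ in absolute value. As in [3], strategies are not told $\Lambda$.

**Evidence and waste.** For a suboptimal arm, define
$$\beta=\max_m\frac{(\Delta_m)_+}{\sqrt{\lambda_m}},\qquad c=\frac2{\beta^2}=\min_{m:\Delta_m>0}\frac{2\lambda_m}{\Delta_m^2},\qquad g_m=\lambda_m-\frac c2(\Delta_m)_+^2\ge0 .$$
Thus $c$ is the lowest price of a unit of evidence against the arm. Call $m$ *efficient* if $g_m=0$, and let $d$ be the number of efficient fidelities. The capital spent on the arm splits as
$$\Omega=cI+\Gamma,\qquad I=\tfrac12\sum_mT_m(\Delta_m)_+^2,\qquad \Gamma=\sum_mg_mT_m. \tag{1}$$
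We call $I$ the *evidence* and $\Gamma$ the *waste*.

**The price of choosing a fidelity.** Fidelity $j$ would be efficient if its gap were $a_j=\beta\sqrt{\lambda_j}$. The bias bounds would then cap the arm's means at
$$v_{jj}=\mu_\star-a_j-\zeta_j,\qquad v_{jm}=\mu_\star-a_j+\zeta_m\quad(m\ne j).$$
A play at fidelity $m$ gives information $D_{jm}=\frac12(\mu_m-v_{jm})_+^2$ against this possibility. Set
$$W=\min\Big\{\sum_mg_mw_m:\ w\ge0,\ \ \sum_mD_{jm}w_m\ge1\text{ for every inefficient }j\Big\}. \tag{2}$$
The program is feasible, since $D_{jj}=\frac12(a_j-\Delta_j)^2>0$ for inefficient $j$. If $j$ is efficient, then $\mu_j=v_{jj}$, and the bias bounds give $\mu_m\le v_{jm}$ for every $m$.

## 3 The Multi-Fidelity Leader–Challenger (MF-LC) Algorithm

Let $\pi$ be the equal mixture of a point mass at $0$ and the unit exponential law. We measure the evidence that the value of arm $k$ is below $u$ by
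$$Z_k(u)=\int\Big(\sum_m\eta_mT_m\Big)^2\exp\Big(\sum_mT_m\big[\eta_m(u-\zeta_m-\hat\mu_m)-\tfrac12\eta_m^2\big]\Big)\,\pi^{\otimes M}(d\eta). \tag{3}$$
This is nondecreasing in $u$. Expanding the square reduces it to one-dimensional Gaussian integrals.

The algorithm works in rounds. All decisions in a round use the observations available at its start, and ties are broken by a fixed rule. The *leader* of round $r$ maximises $\hat\mu_{k,M}$, and $u_r$ is this maximum. Let $\tilde u_r\le u_r$ be the value of $\hat\mu_{k,M}$ for the arm that has led most often in rounds $2,\dots,r$.

For a given arm, a hat on a quantity from Section 2 means that it is computed from $\tilde u_r$ and $\hat\mu_m$ in place of $\mu_\star$ and $\mu_m$. Let $\hat m$ maximise $\hat\Delta_m/\sqrt{\lambda_m}$. For $h\ge1$, let $\hat w^{(h)}$ minimise $\sum_m\hat g_mw_m$ over $w\in[0,h^{1/8}]^M$ subject to
$$\sum_m\hat D_{jm}w_m\ge1\quad\text{for every }j\text{ with }\hat g_j>h^{-1/8}.$$
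If $\hat\beta=0$ or this program is infeasible, put $\hat w^{(h)}=0$. Finally, let $A=48M\lambda_M/\lambda_1$.

**Algorithm 1: MF-LC.** In round 1, play every arm once at every fidelity, and set all counters $q_k,h_k$ to $0$. In round $r=2,3,\dots$:

1. Play the leader once at fidelity $M$.
2. Every other arm $k$ with $Z_k(u_r)\le r$ makes a *challenge*. Increase $q_k$ by one and apply all four rules to arm $k$.
   - **(a)** Play once at $\hat m$.
   - **(b)** Play once at each $j\neq\hat m$ with $G_j:=\sum_mT_m\hat D_{jm}<\log q_k$.
   - **(c)** If $\log q_k\ge h_k^2$, increase $h_k$ by one and make a *survey*: play $\lceil2h_k\hat w_m^{(h_k)}\rceil+1$ times at each $m$.
   - **(d)** If $q_k\big[(u_r-\hat\mu_M)^2+1/T_M\big]\ge A\log r$, play once at $M$.

**Choice of the rules.** A suboptimal arm makes order $\log\Lambda$ challenges. Rule (b) tests the choice of fidelity at level $\log q_k$, which is about $\log\log\Lambda$. Surveys buy the information for those tests at the price (2), so that rule (b) itself wastes little. Rule (d) is a safeguard that provides the finite-capital guarantee.

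## 4 Analysis

Write $C_1=\sum_{k\in\mathcal S}\Delta_{k,M}\,c_k$.

### 4.1 Regret Bound for MF-LC

**Theorem 1 (Regret bound for MF-LC).** *On every sub-Gaussian instance, MF-LC satisfies the following.*

*(i) For all $\Lambda\ge3$ and $k\in\mathcal S$, we have $\mathbb E\,\Omega_k(\Lambda)\le C_0(1+\Delta_{k,M}^{-2})\log\Lambda$, where $C_0$ depends only on $M$ and the costs.*

*(ii) As $\Lambda\to\infty$, we have $\mathbb E\,\Gamma_k\le(W_k+o(1))\log\log\Lambda$ for all $k\in\mathcal S$, and*
$$\mathbb E R(\Lambda)\le C_1\log\Lambda+\Big(\sum_{k\in\mathcal S}\Delta_{k,M}\Big[W_k-\Big(2-\frac{d_k}2\Big)c_k\Big]+o(1)\Big)\log\log\Lambda .$$

The bound in [3] charges arm $k$ a constant multiple of $\Delta_{k,M}\lambda_m\Delta_{k,m}^{-2}\log\Lambda$, where $m$ is the first fidelity whose gap exceeds a preset threshold. Theorem 1 replaces this fidelity by the best one, replaces the constant by $2$, and supplies the next term. Ties among arms and among fidelities are allowed.

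### 4.2 Lower Bound

A strategy could do well on one instance by guessing its best arm or its best fidelities. The next assumption excludes both kinds of guess.

**Assumption 1.**

(a) For each bounded set of Gaussian instances there is a constant $C$ such that, throughout the set, $\mathbb E\,\Omega_k(\Lambda)\le C\Delta_{k,M}^{-2}\log\Lambda$ for all $k\in\mathcal S$ and $\Lambda\ge3$.

(b) On each Gaussian instance, $\mathbb ER(\Lambda)\le C_1\log\Lambda+o((\log\Lambda)^a)$ for every $a>0$.

Part (a) is a local form of the uniform super-fast convergence of [12]. Part (b) is the Lai–Robbins consistency condition applied to the remainder. MF-LC satisfies both, and a strategy that violates (b) is worse than MF-LC on some instance.

Call an instance *regular* if each suboptimal arm has exactly one efficient fidelity $m^\circ$, and $\mu_{m^\circ}\ne v_{jm^\circ}$ for all $j\ne m^\circ$. The second condition reads $\Delta_{m^\circ}(\sqrt{\lambda_j/\lambda_{m^\circ}}-1)\ne2\zeta_{m^\circ}$. Irregular instances therefore lie in finitely many hyperplanes.

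**Theorem 2 (Lower bound).** *Let a strategy satisfy Assumption 1.*

*(i) On every regular Gaussian instance and for every $k\in\mathcal S$,*
$$\mathbb E\,\Gamma_k\ge(W_k-o(1))\log\log\Lambda,\qquad \mathbb E\,I_k\ge\log\Lambda-3\log\log\Lambda-O(1).$$

*(ii) On Lebesgue-almost every Gaussian instance in $\mathcal P^K$,*
$$\limsup_{\Lambda\to\infty}\frac{\mathbb ER(\Lambda)-C_1\log\Lambda}{\log\log\Lambda}\ \ge\ C_2:=\sum_{k\in\mathcal S}\Delta_{k,M}\Big(W_k-\frac32c_k\Big).$$
*In fact the ratio is at least $C_2-o(1)$ along $\Lambda=e^i$, for $i$ in a set of integers of density one.*

Regular instances have $d_k=1$, so Theorems 1 and 2 agree in both terms.

### 4.3 When the Bias Bounds May Be Wrong

If the bias bounds fail, a cheap fidelity can make the best arm look poor forever, and MF-UCB can suffer linear regret. Fix $\alpha\in(0,1)$, and let $Z_k^{\rm top}$ be the statistic (3) formed from fidelity $M$ alone. The *audited* algorithm differs from MF-LC in one respect. A non-leading arm with $Z_k^{\rm top}(u_r)\le r^{1-\alpha}$ is played once at fidelity $M$, and makes no challenge in that round. We call this play an *audit*. Put
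$$C_1(\alpha)=\alpha\,C_1+(1-\alpha)\sum_{k\in\mathcal S}\frac{2\lambda_M}{\Delta_{k,M}} .$$
The sum is the optimal constant for strategies that use only fidelity $M$.

**Theorem 3 (Price of robustness).**

*(i) For sub-Gaussian rewards with arbitrary biases, the audited algorithm has $\mathbb E\,\Omega_k(\Lambda)\le C_0\alpha^{-1}(1+\Delta_{k,M}^{-2})\Lambda^\alpha$ for all $k\in\mathcal S$ and $\Lambda\ge3$. Again $C_0$ depends only on $M$ and the costs.*

*(ii) When the bias bounds hold, it has $\mathbb ER(\Lambda)\le(C_1(\alpha)+o(1))\log\Lambda$.*

*(iii) Suppose a strategy has expected regret $O(\Lambda^\alpha)$ on every Gaussian instance, and $o(\Lambda^a)$ for all $a>0$ on those in $\mathcal P^K$. Then $\mathbb ER(\Lambda)\ge(C_1(\alpha)-o(1))\log\Lambda$ on every Gaussian instance in $\mathcal P^K$.*

## 5 Proof Sketches

Complete proofs are in the appendices. Here $L$ stands for $\log\Lambda$.

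### 5.1 Theorem 1

We bound the two terms of (1) separately. For the waste, we show along every sample path that estimation errors affect only an integrable number of challenges. Beyond these, $q$ challenges waste about $W\log q$, and $q$ is of order $L$.

For the evidence, an arm stops challenging when $\log Z_k$ reaches $L$. The squared factor in (3) contributes $2\log L$. Mixing over the unknown gap costs $\frac12\log T_m$ at each fidelity, which matters only at the $d$ efficient ones. Wald's identity then gives $\mathbb EI\le L-(2-d/2-o(1))\log L$.

### 5.2 Theorem 2

We lower some means of an arm, leaving $\mu_{m^\circ}$ fixed, until another fidelity is better than $m^\circ$. In the new instance, heavy use of $m^\circ$ must have probability at most $L^{-1+o(1)}$. Telling the instances apart thus takes $\log L$ units of information, which gives the constraints of (2). The bound on the evidence compares a continuum of instances with one common alternative in which the arm is optimal.

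### 5.3 Theorem 3

Under arbitrary biases, only fidelity $M$ can show that an arm is suboptimal. It must therefore supply $(1-\alpha)L$ units of evidence. The remaining $\alpha L$ units can be bought at price $c$.

## 6 A Two-fidelity Example

Let $M=2$ and $\kappa=\sqrt{\lambda_2/\lambda_1}$. Consider an arm with one inefficient fidelity $j$, and put $x=\Delta_j/a_j<1$. If $j=2$ and $(\kappa-1)\Delta_1>2\zeta_1$, then $D_{21}>0$ and $W=0$: the cheap plays certify their own efficiency. In every other case only fidelity $j$ contributes to the constraint in (2), so
$$W=\frac{g_j}{D_{jj}}=c\,\frac{1-(x_+)^2}{(1-x)^2}.$$
Then $W-\frac32c>0$ exactly when $x>1/5$. Equivalently, the arm's second-order term is positive exactly when evidence at the other fidelity costs less than $25c$.

The example in [3] has $\Delta_1=\Delta_2=\Delta<2\zeta_1/\kappa$. There the MF-UCB bound for the arm is of order $(\lambda_2/\Delta)\log\Lambda$. Theorem 1 gives
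$$\frac{2\lambda_1}{\Delta}\Big[\log\Lambda+\Big(\frac{\kappa+1}{\kappa-1}-\frac32+o(1)\Big)\log\log\Lambda\Big].$$
For large $\kappa$, even the price of learning the fidelity scales with the cheap cost $\lambda_1$.

## 7 Conclusion

The optimal multi-fidelity regret contains two nested exploration problems. Ruling out an arm costs $c\log\Lambda$ in capital, and learning how to do so cheaply costs $W\log\log\Lambda$.

Our upper bounds cover sub-Gaussian rewards rather than the general concentration functions allowed in [3], and our lower bounds are for Gaussian rewards. The $o(1)$ terms depend on the instance and may decay slowly. Exact constants for other reward families, and the second-order term in Theorem 3, remain open.

## Appendix A: Upper Bound

Assume $\mathcal S\ne\emptyset$. Every round costs at least $\lambda_M$, so all plays within capital $\Lambda$ occur by round $n=\lfloor\Lambda/\lambda_M\rfloor+3$. In this appendix $L=\log n=\log\Lambda+O(1)$. The subscript $\star$ denotes a fixed optimal arm.

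The letter $C$ denotes a constant. The letter $U$ denotes a nonnegative random variable with finite mean. Both may depend on the instance and change from line to line, but neither depends on $n$ or on the round. When a tolerance $\xi$ is present, $U$ may depend on it and $C$ may not.

### A.1 Preliminaries

For a stream with mean $\mu$, let $\bar X_s$ be its average after $s$ samples, and put $S_s=s(\mu-\bar X_s)$. We write $S_{m,s}$ for fidelity $m$ of a fixed arm.

Let $\sigma$ be the least positive integer such that $|\bar X_s-\mu|\le s^{-1/4}$ for all $s\ge\sigma$ and all streams. Since $\mathbb P(\sigma>t)\le2KM\sum_{s\ge t}e^{-\sqrt s/2}$, all its moments are finite. Put $\sigma_\varepsilon=\max(\sigma,\lceil\varepsilon^{-4}\rceil)$. Any average of at least $\sigma_\varepsilon$ samples is within $\varepsilon$ of its mean.

Also define
$$Q_\varepsilon=\prod_{\text{streams}}\ \sup_{s\ge1}\exp\Big(\frac s2\big(|\bar X_s-\mu|-\varepsilon\big)_+^2\Big).$$
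The factors are independent, and each has mean at most
$$1+\sum_{s\ge1}\int_0^\infty sy\,e^{sy^2/2}\cdot2e^{-s(y+\varepsilon)^2/2}\,dy=1+\sum_{s\ge1}\frac{2e^{-s\varepsilon^2/2}}{s\varepsilon^2}<\infty .$$
Hence $\mathbb EQ_\varepsilon<\infty$. Moreover,
$$|S_s|\le\varepsilon s+\sqrt{2s\log Q_\varepsilon}\le2\varepsilon s+\varepsilon^{-1}\log Q_\varepsilon. \tag{4}$$

We use two deterministic facts.

**(F1)** After $q\ge1$ challenges an arm has made $H$ surveys, where $(H-1)^2\le\log q<H^2$. Survey $h$ uses at most $4h^{9/8}$ plays per fidelity. So the first $q$ challenges use at most a constant times $q$ plays, with the constant depending only on $M$.

**(F2)** For an integer $t\ge1$, at most $t(1+A\log\rho)$ of the rounds $2,\dots,\rho$ play a given arm while its count $T_M$ is below $t$. Indeed, such a round either increases $T_M$, or is a challenge in which (d) does not fire. The latter forces $q<At\log\rho$.

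**Lemma 4.** *The following hold at the start of any round $r\ge2$.*

*(i) For $\theta>0$, $\mathbb EZ_\star(\mu_\star-\theta)\le\theta^{-2}$.*

*(ii) For $\varepsilon>0$, $Z_\star(\mu_\star-2\varepsilon)\le\varepsilon^{-2}Q_\varepsilon$.*

*(iii) If $Z_k(u)\le r$ and $u-\zeta_m-\hat\mu_m\ge y>0$, then $T_m\le3y^{-2}(\log r+2y+M+3)$.*

*Proof.* The optimal arm has $\mu_\star-\zeta_m\le\mu_m$. Also $z^2e^{-\theta z}\le\theta^{-2}$ for $z\ge0$. Taking $z=\sum_m\eta_mT_m$, we see that the integrand of $Z_\star(\mu_\star-\theta)$ is at most
$$\theta^{-2}\exp\Big(\sum_m\big[\eta_mS_{m,T_m}-T_m\eta_m^2/2\big]\Big).$$
For fixed $\eta$, the exponential is a supermartingale over the plays, started at $1$. The number of plays before round $r$ is a bounded stopping time. This proves (i).

For (ii), use one $\varepsilon$ to remove the square in the same way. The remaining exponent is at most $\sum_mT_m[\eta_m(\mu_m-\hat\mu_m-\varepsilon)-\eta_m^2/2]\le\log Q_\varepsilon$.

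For (iii), we may assume $T_m\ge y^{-2}$. Restrict (3) to $\eta_m\in[y/2,y]$, with all other coordinates zero. This gives
$$Z_k(u)\ge2^{-M-3}e^{-y}y^3T_m^2\,e^{3T_my^2/8}\ge\exp\big(3T_my^2/8-2y-M-3\big),$$
because $y^3T_m^2\ge1/y\ge e^{-y}$. ∎

### A.2 Proof of Theorem 1(i)

Fix $k\in\mathcal S$ and let $\delta=\min(\Delta_{k,M},1)$. Let $\tau$ be the least positive integer from which the fidelity-$M$ averages of arms $k$ and $\star$ stay within $\delta/4$ of their means. The maximal inequality for exponential supermartingales gives $\mathbb P(\tau>s)\le4e^{-s\delta^2/32}$. Hence $\mathbb E\tau\le1+128\delta^{-2}$.

Call round $r$ *low* if $u_r<\mu_\star-\delta/4$. In a low round $T_{\star,M}<\tau$. By (F2), arm $\star$ is played in at most $\tau(1+AL)$ low rounds up to round $n$. If it is not played in a low round $r$, then $Z_\star(\mu_\star-\delta/4)>r$. By Lemma 4(i), this has probability at most $16/(\delta^2r)$. These probabilities sum to at most $16\delta^{-2}L$.

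Now consider rounds that are not low and in which $k$ is played. At most $\tau(1+AL)$ of them have $T_{k,M}<\tau$. In the others $u_r-\hat\mu_{k,M}\ge\delta/2$, so $k$ is a challenger. Lemma 4(iii) then gives $T_{k,M}\le12\delta^{-2}(L+M+4)$. In each such round, either (d) increases $T_{k,M}$, or $q_k<4A\delta^{-2}L$.

The expected number of rounds that play $k$ is therefore at most a constant times $\delta^{-2}L$, with the constant depending only on $M$ and $A$. By (F1), the claim follows. ∎

### A.3 The Leader

**Lemma 5.** *There is an integrable $V\ge1$ such that suboptimal arms lead in at most $V$ rounds, and*
$$|\tilde u_r-\mu_\star|\le(2K/r)^{1/4}\quad\text{for all }r\ge V.$$
*For each $\varepsilon>0$, we have $|u_r-\mu_\star|\le\varepsilon$ in all but $U$ rounds.*

*Proof.* Let $\varepsilon_0$ be a third of the smallest positive gap $\Delta_{k,M}$, and let $t=\sigma_{\varepsilon_0}$. Over the whole game, the leader has $T_M<t$ in at most $Kt$ rounds.

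Suppose no optimal arm has $T_M\ge t$ at the start of round $\rho$. In every other round $r\le\rho$ the leader is suboptimal, and $u_r\le\mu_\star-2\varepsilon_0$. By Lemma 4(ii), arm $\star$ is played in such a round if $r\ge\varepsilon_0^{-2}Q_{\varepsilon_0}$. So (F2) gives
$$\rho\le1+Kt+\varepsilon_0^{-2}Q_{\varepsilon_0}+t(1+A\log\rho).$$
Since $tA\log\rho\le tA\sqrt\rho\le(\rho+A^2t^2)/2$, we get $\rho\le V_0$ for an integrable $V_0$.

After round $V_0$ we have $u_r\ge\mu_\star-\varepsilon_0$, so a suboptimal leader must have $T_M<t$. Suboptimal arms therefore lead in at most $V_0+Kt$ rounds.

Put $V=2K(V_0+Kt)+1$. At round $r\ge V$, the most frequent leader has led at least $r/(2K)>V_0+Kt$ times. It is thus optimal and has $T_M\ge r/(2K)\ge\sigma$. This gives the bound on $\tilde u_r$. The last claim follows because $u_r\ge\tilde u_r$, and $u_r>\mu_\star+\varepsilon$ requires a leader with $T_M<\sigma_\varepsilon$. ∎

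### A.4 The Waste

**Lemma 6.** *Fix $k\in\mathcal S$ and $\xi\in(0,1/4]$. At the end of every round $r$, we have $\sum_mT_m\le C\log r+U$. At the end of round $n$,*
$$\Gamma\le(W+C\xi)\log L+U .$$

*Proof.* In each step, $\varepsilon$ is a sufficiently small constant depending on the instance. By Lemma 5, $|\tilde u_r-\mu_\star|\le\varepsilon$ in all rounds after the first $U$.

*Step 1: $\hat m$ is inefficient in at most $U$ challenges.* Fix an efficient $m^\circ$. Let $\beta'<\beta$ be the largest value of $(\Delta_m)_+/\sqrt{\lambda_m}$ over inefficient $m$. By rule (a), $T_{\hat m}<\sigma_\varepsilon$ in at most $M\sigma_\varepsilon$ challenges. Discard these and the first $U$ rounds.

In a remaining challenge with inefficient $\hat m$, we have $\hat\beta\le\beta'+2\varepsilon/\sqrt{\lambda_1}$. For small $\varepsilon$ and every $m$, it follows that
$$\hat v_{m^\circ m}=v_{m^\circ m}+(\tilde u_r-\mu_\star)+(\beta-\hat\beta)\sqrt{\lambda_{m^\circ}}\ \ge\ \mu_m+2\varepsilon .$$
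This has two consequences. First, $G_{m^\circ}\le\log Q_\varepsilon$, so rule (b) plays $m^\circ$ if $q>Q_\varepsilon$. Second, the inequality $\hat\Delta_{m^\circ}\le\hat a_{m^\circ}$ says that $\hat\mu_{m^\circ}\ge\hat v_{m^\circ m^\circ}\ge\mu_{m^\circ}+2\varepsilon$, so $T_{m^\circ}<\sigma_\varepsilon$. There are thus at most $Q_\varepsilon+\sigma_\varepsilon$ such challenges.

*Step 2: the number of challenges.* Consider a challenge in a round $r$ after the first $U$. If $m$ is efficient and $T_m\ge\sigma_\varepsilon$, then $u_r-\zeta_m-\hat\mu_m\ge\Delta_m/2$. Lemma 4(iii) gives $T_m\le12\Delta_m^{-2}\log r+C$. Efficiency implies $\Delta_m^{-2}\le(\lambda_M/\lambda_1)\Delta_M^{-2}$. By Step 1, all but $U$ of the earlier challenges played an efficient fidelity. So in every round,
$$q\le\frac{A\log r}{4\Delta_M^2}+U. \tag{5}$$
With (F1) and Lemma 5, this proves the first claim.

*Step 3: rule (d) fires at most $U$ times.* Discard the rounds with $u_r>\mu_\star+\varepsilon$ and the firings with $T_M<\sigma_\varepsilon$. At any other firing, the bracket in (d) is at most $(\Delta_M+2\varepsilon)^2+\varepsilon^4\le2\Delta_M^2$. Thus $A\log r\le2\Delta_M^2q$, and (5) gives $q\le2U$.

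*Step 4: surveys.* Consider challenge number $q$, with $H$ as in (F1). At its start, $T_m\ge H$ for all $m$, and $r\ge q\ge e^{(H-1)^2}$. Let $h_1=\lceil\sigma+\sqrt{\log V}\rceil+h_0$, where $h_0$ is a large integer depending on the instance and on $\xi$. All moments of $h_1$ are finite.

If $H\ge h_1$, then $\tilde u_r$ and all $\hat\mu_m$ have errors at most $CH^{-1/4}$. Since $\beta>0$, the quantities $g$ and $D$ are locally Lipschitz in these arguments. Hence
$$|\hat g_m-g_m|\le CH^{-1/4},\qquad|\hat D_{jm}-D_{jm}|\le CH^{-1/4}. \tag{6}$$

In a survey $h\ge h_1$, the constraints of the estimated program are therefore indexed exactly by the inefficient fidelities. A fixed minimiser of (2), multiplied by $1+Ch^{-1/4}$, is feasible for it. On the box $[0,h^{1/8}]^M$, the errors (6) change each linear form by at most $Ch^{-1/8}$. For $h_0$ large we conclude that
$$\sum_mg_m\hat w^{(h)}_m\le W+\xi,\qquad\sum_mD_{jm}\hat w_m^{(h)}\ge1-\xi\quad\text{for inefficient }j. \tag{7}$$
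The waste from surveys in the first $q$ challenges is thus at most
$$Ch_1^3+(W+\xi)H(H+1)+CH\le(W+2\xi)\log q+U .$$

*Step 5: rule (b).* Fix an inefficient $j$. Before challenge $q$, let $P_m\le4H^{17/8}$ count the survey plays at $m$, and let $F$ count the plays at $j$ made by rule (b). If $H\ge h_1$, then (6) and (7) give
$$\sum_mP_m\hat D_{jm}\ge(1-\xi)\big(H(H-1)-h_1^2\big)-CH^{15/8}\ge(1-2\xi)\log q-U .$$
The final bound also holds if $H<h_1$, since then $\log q<h_1^2$.

We have $\hat D_{jj}\ge D_{jj}/2$ whenever $\hat m$ is efficient and $\tilde u_r$, $\hat\mu_{\hat m}$, $\hat\mu_j$ have errors at most $\varepsilon$. By Step 1, this covers all but $U$ of the plays of $j$ by rule (b). At each covered play,
$$\log q>G_j\ge(1-2\xi)\log q-U+FD_{jj}/2 .$$
So rule (b) plays $j$ at most $C\xi\log q+U$ times in the first $q$ challenges.

Round 1, plays as leader, and rules (a) and (d) waste at most $U$ in total. Hence $\Gamma\le(W+C\xi)\log(1+q)+U$. By (5), $\log(1+q)\le\log L+U$ at the end of round $n$. ∎

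### A.5 The Evidence

**Lemma 7.** *For $k\in\mathcal S$, at the end of round $n$,*
$$\mathbb EI\le L-(2-d/2)\log L+o(\log L).$$

*Proof.* Let $Y=I+\sum_m(\Delta_m)_+S_{m,T_m}$. By Wald's identity, $\mathbb EY=\mathbb EI$ at the end of round $n$.

Apply Lemma 6 with $\xi=1/4$. It gives a constant $b$ and an integrable $U_0\ge V$ with two properties:

- At the end of every round $r$, both $\sum_mT_m$ and $I$ are at most $b\log r+U_0$.
- At the end of round $n$, every inefficient $m$ has $T_m\le b\log L+U_0$.

Put
$$\Xi=\max_m\ \max_{0\le s<s'\le(b+1)L}\frac{|S_{m,s'}-S_{m,s}|}{\sqrt{s'-s}},\qquad\mathcal G=\{U_0\le L/4,\ \Xi\le L^{1/4}\}.$$
A union bound gives $\mathbb P(\Xi>x)\le CL^2e^{-x^2/2}$. So $\mathbb E\,\Xi^2=O(\log L)$, and with Markov's inequality $\mathbb P(\mathcal G^c)=O(1/L)$. By (4), $|Y|\le CL+U$. Therefore $\mathbb E[|Y|\mathbf 1_{\mathcal G^c}]=O(1)$. From now on we work on $\mathcal G$, with $L$ large.

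Let $\rho\le n$ be the last round in which $k$ challenges, with $\rho=2$ if there is none. Primes denote values at the start of round $\rho$. By (F1) and Lemma 5, arm $k$ then receives at most $J=C(\log L)^{9/16}+V$ more plays. Thus $Y-Y'\le C(J+\Xi\sqrt J)$. By Cauchy–Schwarz, this bound has mean $O((\log L)^{25/32})=o(\log L)$.

If $I'\le L/2$, which includes the case of no challenge, then $Y'\le L/2+CL^{3/4}\le L-2\log L$.

Otherwise $b\log\rho\ge L/4$, so $\rho\ge\max(V,2KL^4)$. Lemma 5 gives $u_\rho\ge\mu_\star-1/L$. Since $k$ challenges in round $\rho$, we have $Z'_k(\mu_\star-1/L)\le n$.

Restrict (3) to $\eta_m=0$ when $\Delta_m\le0$, and to $\eta_m=\Delta_m+z_m$ with $0\le z_m\le(T'_m)^{-1/2}$ otherwise. In the second case, coordinate $m$ contributes to the exponent
$$\tfrac12T'_m(\Delta_m^2-z_m^2)-\frac{T'_m\eta_m}L+\eta_mS_{m,T'_m}\ \ge\ \tfrac12T'_m\Delta_m^2+\Delta_mS_{m,T'_m}-\Xi-C .$$
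The squared factor is at least $L^2/C$, because $I'>L/2$. The region has mass at least $C^{-1}\prod_m(T'_m)^{-1/2}$. Taking logarithms,
$$Y'\le L-2\log L+\tfrac12\sum_m\log T'_m+M\Xi+C .$$
Each of the $d$ efficient fidelities has $\log T'_m\le\log L+C$. Each of the others has $\log T'_m\le\log\log L+U$.

In both cases, therefore,
$$Y'\le L-(2-d/2)\log L+M\Xi+M\log\log L+U.$$
The right side is nonnegative for large $L$, and $\mathbb E\,\Xi=O(\sqrt{\log L})$. Taking expectations proves the lemma. ∎

**Proof of Theorem 1(ii).** The capital and the waste within budget $\Lambda$ are at most their values at the end of round $n$. Take expectations in Lemma 6, and let $n\to\infty$ and then $\xi\to0$. This bounds the waste. Now insert Lemma 7 into (1), multiply by $\Delta_{k,M}$, and sum over $k\in\mathcal S$. ∎

## Appendix B: Lower Bound

Here $L=\log\Lambda$, and counts refer to plays within capital $\Lambda$. Let two Gaussian instances differ only in arm $k$, and let $\mathbb P,\mathbb P'$ be the laws of the history up to capital $\Lambda$. The chain rule at a bounded stopping time (see [12, Section 2]) gives
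$$\mathrm{KL}(\mathbb P,\mathbb P')=\tfrac12\sum_m\mathbb E[T_m]\,(\mu_m-\mu_m')^2 .$$
For any two probability measures and disjoint events $E,F$, either of which may be empty,
$$\mathrm{KL}(\mathbb P,\mathbb P')\ge\mathbb P(E)\log\frac1{\mathbb P'(E)}+\mathbb P(F)\log\frac1{\mathbb P'(F)}-\log3. \tag{8}$$
This is data processing for a three-cell partition, whose entropy is at most $\log3$.

Fix $k\in\mathcal S$. For $\theta\in(0,1]$, let $\mathbb P_\theta$ refer to the instance in which arm $k$ has means $\max(\mu_m,\mu_\star+\theta-\zeta_m)$. This vector lies in $\mathcal P$, and its $m$th coordinate has moved by $(\Delta_m+\theta)_+$. Arm $k$ is now optimal, and all other arms have gaps of at least $\theta$.

Let $E_\Lambda=\{\Omega_k(\Lambda)\le\Lambda/2\}$. For large $\Lambda$, the other arms receive at least $\Lambda/3$ on this event. For $\theta\in[1/L,2/L]$, Assumption 1(a) and Markov's inequality give
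$$\mathbb P(E_\Lambda)\ge1-\frac{CL}\Lambda,\qquad\mathbb P_\theta(E_\Lambda)\le\frac{CL^3}\Lambda,\qquad\mathrm{KL}(\mathbb P,\mathbb P_\theta)\le\mathbb EI+C. \tag{9}$$
The last bound uses $\sum_m\mathbb ET_m\le CL$.

**Lemma 8.** *Under Assumption 1, the following hold on every Gaussian instance and for every $k\in\mathcal S$.*

*(i) $\mathbb EI\ge L-3\log L-C$.*

*(ii) If $m$ is inefficient, then $\mathbb ET_m=o(L^a)$ for all $a>0$.*

*(iii) If $m^\circ$ is the only efficient fidelity and $s$ is an integer with $\sqrt L\le s=o(L)$, then $\mathbb P(T_{m^\circ}\ge s)\to1$.*

*Proof.* Part (i) follows from (8) and (9). For (ii), insert (i) into (1) for every suboptimal arm, and compare with Assumption 1(b).

For (iii), let $F$ be the event that arm $k$ is played at most $2s$ times. For large $\Lambda$, we have $F\subseteq E_\Lambda$. The event $F$ is determined by the first $2s$ samples of each stream of arm $k$, together with the other arms' streams and the strategy's randomness. On that $\sigma$-field, the divergence between $\mathbb P$ and $\mathbb P_{1/L}$ is at most $Cs$. So (8) and (9) give
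$$\mathbb P(F)\,(L-3\log L-C)\le Cs+\log3,$$
and $\mathbb P(F)\to0$. By (ii), the inefficient fidelities receive at most $s$ plays with probability tending to one. ∎

**Proof of Theorem 2(i).** Only the bound on the waste remains. Let $j\ne m^\circ$ have $D_{jm^\circ}=0$. By regularity, $\mu_{m^\circ}<v_{jm^\circ}-\varepsilon$ for all small $\varepsilon>0$. Give arm $k$ the means
$$\mu'_m=\min(\mu_m,\ v_{jm}-\varepsilon).$$
This vector lies in $\mathcal P$, because $(v_{jm}-\varepsilon)_m$ does. The arm stays suboptimal, and $\mu_\star$ and $\mu_{m^\circ}$ are unchanged. But now $\Delta'_j\ge a_j+\varepsilon$, so $m^\circ$ is inefficient in the new instance.

Take $s=\lceil L/\log L\rceil$. Lemma 8 gives $\mathbb P(T_{m^\circ}\ge s)\to1$ and $\mathbb P'(T_{m^\circ}\ge s)\le L^{-1+o(1)}$. By (8),
$$\tfrac12\sum_{m\ne m^\circ}\mathbb E[T_m]\,(\mu_m-v_{jm}+\varepsilon)_+^2\ge(1-o(1))\log L. \tag{10}$$

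Suppose $\liminf\mathbb E\Gamma/\log L$ is finite. Since $g_m>0$ for $m\ne m^\circ$, there is a sequence of capitals attaining the lower limit along which $\mathbb ET_m/\log L\to w_m<\infty$ for all $m\ne m^\circ$. Pass to the limit in (10) and let $\varepsilon\to0$. Then $w$ satisfies every constraint of (2) with $D_{jm^\circ}=0$. The other constraints hold once $w_{m^\circ}$ is chosen large, which costs nothing. Hence the lower limit is $\sum_mg_mw_m\ge W$. ∎

**Proof of Theorem 2(ii).** Fix $k$, a fidelity $m$, and all means except $x=\mu_{k,m}$. Let $\mathcal X$ be the set of $x$ for which the instance lies in $\mathcal P^K$, is regular, and has $k\in\mathcal S$ with efficient fidelity $m$. Write $\mathbb P^x$ for its law. Since $\Delta_m>0$ on $\mathcal X$, the alternative $\mathbb P_\theta$ is the same for all $x\in\mathcal X$.

For a large integer $p$, put $B=2^p$, $\theta=1/B$ and $s=\lceil B/p\rceil$. Let $i$ range over the integers in $[B,2B)$. The sum $\sum_ie^i\mathbf 1(E_{e^i})$ is at most twice its largest term. The strategy does not depend on the capital, so this sum is at most six times the capital spent on arms other than $k$ within budget $e^{2B}$. Assumption 1(a) gives
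$$\sum_ie^i\,\mathbb P_\theta(E_{e^i})\le CB^3 .$$

Let $\bar X_s$ be the average of the first $s$ samples of arm $k$ at fidelity $m$. For capital $e^i$, define
$$F_{i,x}=E_{e^i}\cap\{T_m\ge s\}\cap\{|\bar X_s-x|\le p/\sqrt s\},\qquad\Phi_p(x)=\sum_ie^i\,\mathbb P_\theta(F_{i,x}).$$
Each outcome belongs to $F_{i,x}$ for a set of $x$ of length at most $2p/\sqrt s$. Hence $\int\Phi_p(x)\,dx\le Cp^{3/2}B^{5/2}$. It follows that $\sum_p\Phi_p(x)/(p^3B^{5/2})$ is integrable, so its terms tend to zero for almost every $x$.

Fix such an $x\in\mathcal X$. All but $o(B)$ of the indices $i\in[B,2B)$ then satisfy
$$\mathbb P_\theta(F_{i,x})\le p^3B^{3/2}e^{-i}.$$
Over all $p$, these indices form a set of density one. By (9) and Lemma 8(iii), $\mathbb P^x(F_{i,x})\to1$. Apply (8) to $F_{i,x}$ and $E_{e^i}\setminus F_{i,x}$, and use (9). Along these indices,
$$\begin{aligned}\mathbb E^xI&\ge\mathbb P^x(F_{i,x})\big(i-\tfrac32\log i-3\log p\big)+\mathbb P^x(E_{e^i}\setminus F_{i,x})\,(i-3\log i)-C\\&=i-\big(\tfrac32+o(1)\big)\log i .\end{aligned}$$

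By Fubini's theorem and a union over $k$ and $m$, almost every instance satisfies this bound for all $k\in\mathcal S$. A finite intersection of sets of density one has density one. Combining the bound with part (i) and (1) finishes the proof. ∎

## Appendix C: Proof of Theorem 3

In parts (i) and (ii) we use the conventions of Appendix A.

**Part (i).** Lemma 4 applies to $Z^{\rm top}$ as the one-fidelity case, which involves no bias bound. Lemma 4(iii) for $Z_k$ uses no bias bound either. Fact (F2) still holds, because audits increase $T_M$.

The argument of Section A.2 therefore needs only two changes. First, an audit of $k$ is counted like a firing of (d). Second, arm $\star$ goes unplayed in a low round $r$ only if $Z^{\rm top}_\star(\mu_\star-\delta/4)>r^{1-\alpha}$. These events have total probability at most $16\delta^{-2}n^\alpha/\alpha$. Since $L\le n^\alpha/\alpha$, the claim follows.

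**Part (ii).** The proof of Lemma 5 is unchanged, since an arm with $Z_k(u_r)\le r$ is still played. The proof of Lemma 6 is also unchanged, provided its conclusions count only plays that are not audits. So for $k\in\mathcal S$, those plays waste at most $C\log L+U$.

Fix a small $\xi>0$, take $\varepsilon$ small in terms of $\xi$, and put $I_M=T_M\Delta_M^2/2$. Whenever $|u-\mu_\star|\le\varepsilon$,
$$\log Z_k(u)\ge(1-\xi)I-U,\qquad(1-\xi)I_M-U\le\log Z_k^{\rm top}(u)\le(1+\xi)I_M+U. \tag{11}$$
For the two lower bounds, restrict the integral to $\eta_m\in[\Delta_m,\Delta_m+\varepsilon]$ when $\Delta_m>0$ and to $\eta_m=0$ otherwise, and apply (4). For the upper bound, use $z^2\le\varepsilon^{-2}e^{\varepsilon z}$ and maximise the exponent over $\eta$. With $y=(|\hat\mu_M-\mu_M|-\varepsilon)_+$, this gives
$$\log Z_k^{\rm top}(u)\le2\log(1/\varepsilon)+\tfrac12T_M(\Delta_M+3\varepsilon+y)^2 .$$
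Now use $(z+y)^2\le(1+\varepsilon)z^2+(1+1/\varepsilon)y^2$ and $T_My^2/2\le\log Q_\varepsilon$.

Call a round *accurate* if $|u_r-\mu_\star|\le\varepsilon$. Let $\rho$ and $\rho'$ be the last accurate rounds up to $n$ in which $k$ challenges and is audited, respectively. Set either to $2$ if there is no such round; its bounds below are then trivial.

At the start of round $\rho$, we have $Z_k(u_\rho)\le\rho$ and $Z_k^{\rm top}(u_\rho)>\rho^{1-\alpha}$. So (11) gives
$$I\le(1+C\xi)L+U,\qquad I-I_M\le(\alpha+C\xi)L+U .$$
At the start of round $\rho'$, it gives $I_M\le(1-\alpha+C\xi)L+U$.

Consider the plays of $k$ made as leader, in surveys, in inaccurate rounds, or in rounds $\rho$ and $\rho'$. By Lemma 5, (F1) and (5), there are at most $\xi L+U$ of them. Apart from these plays, $I-I_M$ does not grow after the start of round $\rho$, and $I$ does not grow after the start of round $\max(\rho,\rho')$.

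Whichever round is later, we obtain $I\le(1+C\xi)L+U$ at the end of round $n$. The number of audits is at most $2\Delta_M^{-2}(1-\alpha+C\xi)L+U$, and each wastes $g_M$. Using (1) and letting $\xi\to0$,
$$\limsup_{\Lambda\to\infty}\frac{\mathbb E\,\Omega_k}L\le c+(1-\alpha)\frac{2g_M}{\Delta_M^2}=\alpha c+(1-\alpha)\frac{2\lambda_M}{\Delta_M^2}. \tag{12}$$
Multiply by $\Delta_{k,M}$ and sum over $k\in\mathcal S$.

**Part (iii).** Use the notation of Appendix B, with $k\in\mathcal S$ and $\theta>0$ fixed. The hypotheses give $\mathbb P(E_\Lambda)\to1$ and $\mathbb P_\theta(E_\Lambda)\le\Lambda^{-1+o(1)}$. In the instance that changes only $\mu_{k,M}$, to $\mu_\star+\theta$, the event $E_\Lambda$ has probability $O(\Lambda^{\alpha-1})$. Applying (8) to these two alternatives gives
$$\tfrac12\sum_m\mathbb E[T_m](\Delta_m+\theta)_+^2\ge(1-o(1))L,\qquad\tfrac12\mathbb E[T_M](\Delta_M+\theta)^2\ge(1-\alpha-o(1))L .$$

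If $\liminf\mathbb E\,\Omega_k/L$ is finite, pass to a sequence attaining it along which every $\mathbb ET_m/L$ converges, and then let $\theta\to0$. By (1), $\Omega_k\ge cI+g_MT_M$. So the lower limit is at least the right side of (12). Multiplying by $\Delta_{k,M}$ and summing over $k\in\mathcal S$ completes the proof. ∎
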